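# LOWER BOUNDS FOR STEP LENGTH MODIFICATIONS OF NEWTON'S METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton step of double length can greatly improve an approximation to the maximal solution of an algebraic Riccati equation. We study how much can be gained from arbitrary step lengths in $[0,2]$, for real equations of order $n$ under the usual conditions for global convergence. We construct equations with simple closed-loop eigenvalues, and initial guesses, for which every such choice leaves a relative error of at least $1-6\sqrt{k/n}$ in the spectral norm after $k$ steps. For the Jordan block example of Guo and Lancaster, with a binomial initial guess and the error measured by a trace, repeated steps of length close to 2 followed by one ordinary step are optimal to within one step. For every equation considered, each ordinary Newton step after the first removes at least the fraction $1/(\pi n+2)$ of this trace, and the constant $\pi$ is best possible.

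## 1. Introduction and review

We are concerned with the algebraic Riccati equation

$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

in which $A,D,C$ are real $n\times n$ matrices, and $D$, $C$ and the unknown $X$ are symmetric. Throughout the paper we assume that

$$D\ge0,\qquad (A,D)\text{ is stabilizable},\qquad \mathcal R(X)\le0\text{ for some symmetric }X, \tag{1.2}$$

and that $m=\operatorname{rank}D\ge1$. A real symmetric matrix $X$, whether or not it solves (1.1), will be called *stabilizing* if the eigenvalues of $A-DX$ lie in the open left half-plane. It is *almost stabilizing* if they lie in the closed left half-plane. For stabilizing $X$, the Newton correction $H$ is the solution of the Lyapunov equation

$$H(A-DX)+(A-DX)^TH=-\mathcal R(X), \tag{1.3}$$

and Newton's method replaces $X$ by $X-H$. The basic convergence result goes back to Kleinman [11].

**Theorem 1.1** (cf. [12, Theorems 7.9.3 and 9.1.1], [7, Section 1]). *Equation (1.1) has a maximal symmetric solution $X_+$, and this is its only almost stabilizing solution. Newton's method converges to $X_+$ from every stabilizing initial guess.*

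We write $A_+=A-DX_+$. If $A_+$ has eigenvalues on the imaginary axis, the derivative $\mathcal R'_{X_+}$ is singular. Guo and Lancaster studied this case.

**Theorem 1.2** ([7, Theorems 2.4 and 3.1]). *Suppose that $A_+$ has eigenvalues on the imaginary axis, all with linear elementary divisors. If the Newton sequence from a stabilizing initial guess does not converge quadratically, then the ratio of successive errors tends to $\frac12$. Furthermore, $X-2H=X_+$ for any iterate $X$ with $X-X_+\in\operatorname{Ker}\mathcal R'_{X_+}$.*

Their Algorithm 3.3 therefore tries the double step $X-2H$ in each iteration, and it reaches high accuracy in about ten iterations in their examples. Other modifications also change the length of the Newton step. Kelley and Suresh [10] use lengths close to 2 for general singular problems, and Benner and Byers [3] select a length in $[0,2]$ by an exact line search; see also [8].

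To find the limits of this approach, we consider the iteration

$$X_{k+1}=X_k-t_kH_k,\qquad 0\le t_k\le2,\qquad k=0,1,\dots, \tag{1.4}$$

where $X_0$ is stabilizing and $H_k$ is the Newton correction at $X_k$. The $t_k$ may be chosen in any way, even with knowledge of $X_+$. We also record the results of the ordinary and the double step,

$$Z_{k+1}=X_k-H_k,\qquad Y_{k+1}=X_k-2H_k .$$

Thus each of $X_k,Y_k,Z_k$ costs $k$ Lyapunov equations. We will see that $X_{k+1}$ is stabilizing if $t_k<2$. If a step with $t_k=2$ produces a matrix that is only almost stabilizing, the iteration ends there.

Our main measure of the error is

$$\tau(X)=\operatorname{tr}D(X-X_+)=\operatorname{tr}A_+-\operatorname{tr}(A-DX).$$

It does not depend on the choice of state coordinates, and

$$|\tau(X)|\le(\operatorname{tr}D)\,\|X-X_+\|, \tag{1.5}$$

where $\|\cdot\|$ always denotes the spectral norm. Since $Z_k\ge X_+$, the number $\tau(Z_k)$ is nonnegative, and it vanishes only when $A-DZ_k=A_+$.

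In Section 2 we prove a lower bound for $\tau(Z_k)$ that holds for every equation and every choice of the $t_k$ in (1.4). It shows that a number of steps proportional to $n$ may be needed to halve the error, even under the hypotheses of Theorem 1.2. In Section 3 we show that the bound is sharp to within one step for the Jordan block example in [7], with a binomial initial guess. In Section 4 we show that, from a stabilizing $X_0$ with $\mathcal R(X_0)\ge0$, the ordinary Newton method always halves $\tau$ in $O(n)$ steps. For this task, step lengths in $[0,2]$ therefore gain at most a constant factor in the worst case.

The method of proof has classical sources. Positive real functions appear in Wilson's analysis of Newton's method for spectral factorization [17]. See [16] for the continuous-time version, [2] for the connection with Riccati equations, and [13] for a recent treatment of the ordinary step for operators. The integrals we use are of the type introduced by Bode [4]. Global upper bounds depending on the conditioning of the problem are known for related iterations [6], and the best step length for one decrease estimate is found in [5]. We are not aware of an earlier lower bound that covers all the iterations (1.4).

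We do not settle the suggestion in [7] that the ordinary iteration has limiting error ratio $2^{-1/n}$ for the Jordan block example. Nor do our lower bounds cover arbitrary combinations of several earlier iterates.

## 2. A lower bound for arbitrary step lengths

For an almost stabilizing matrix $X$, write

$$\chi_X(s)=\det(sI-A+DX)=\prod_{j=1}^n(s+\zeta_j),\qquad \operatorname{Re}\zeta_j\ge0 .$$

For $X=X_+$ we write $\chi_+$ and $\alpha_j$ in place of $\chi_X$ and $\zeta_j$. Define

$$\varphi_X(s)=\sum_{j=1}^n\arg(s+\zeta_j)\quad(\operatorname{Re}s>0),\qquad
\ell_X(\omega)=\log\left|\frac{\chi_X(i\omega)}{\chi_+(i\omega)}\right|^2\quad(\omega\in\mathbb R),$$

where the arguments lie in $(-\pi/2,\pi/2)$. The first lemma says that one step can change the phase $\varphi_X$ only by an amount independent of $n$. Its assertion about stability is familiar; cf. [3], [8].

**Lemma 2.1.** *Let $X$ be stabilizing, let $H$ be its Newton correction, and let $X'=X-tH$ with $0\le t\le2$. Then $X'$ is almost stabilizing, it is stabilizing if $t<2$, and*

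$$|\varphi_{X'}(s)-\varphi_X(s)|\le\frac{m\pi}2,\qquad\operatorname{Re}s>0. \tag{2.1}$$

*If $\mathcal R(X)\ge0$, then $\ell_X\ge0$.*

*Proof.* Write $D=BB^T$ with $B\in\mathbb R^{n\times m}$, and put $E=X-X_+$, $F=A-DX$ and $P=E-H$. Since $\mathcal R(X)=EDE-EA_+-A_+^TE$ and $A_+=F+DE$, equation (1.3) gives

$$PF+F^TP=-EDE. \tag{2.2}$$

In particular $P\ge0$. For $\operatorname{Re}s\ge0$, let

$$V(s)=(sI-F)^{-1}B,\qquad S(s)=I-B^TEV(s),\qquad G(s)=I-tB^THV(s).$$

Then

$$\det S=\chi_+/\chi_X,\qquad\det G=\chi_{X'}/\chi_X. \tag{2.3}$$

Because $B=sV-FV$, every real symmetric $M$ satisfies

$$B^TMV+V^*MB=2(\operatorname{Re}s)V^*MV-V^*(MF+F^TM)V. \tag{2.4}$$

Take $M=P$, and use (2.2) and $V^*EDEV=(I-S)^*(I-S)$. Since $G=I-t(I-S)+tB^TPV$, we obtain

$$G+G^*=(2-t)I+tS^*S+2t(\operatorname{Re}s)V^*PV. \tag{2.5}$$

By (2.3), $S(s)$ is invertible for $\operatorname{Re}s>0$. Hence $G+G^*>0$ there. If $t<2$, this also holds on the imaginary axis. The assertions about stability now follow from (2.3).

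For $\operatorname{Re}s>0$, the $m$ eigenvalues of $G(s)$ have positive real parts. With the principal logarithm, $\operatorname{tr}\log G(s)$ is therefore analytic, and its imaginary part is at most $m\pi/2$ in modulus. It is the logarithm of $\chi_{X'}/\chi_X$ that tends to 0 as $s\to+\infty$, so its imaginary part is $\varphi_{X'}-\varphi_X$. This proves (2.1).

Finally, take $M=H$ in (2.4) and compare with (2.5) for $t=1$. This gives a form of the return difference identity [9],

$$I-S(i\omega)^*S(i\omega)=V(i\omega)^*\mathcal R(X)V(i\omega). \tag{2.6}$$

If $\mathcal R(X)\ge0$, then $|\det S(i\omega)|\le1$, and so $\ell_X\ge0$. □

To pass from the phase to the error we introduce, for $r\ge0$,

$$\sigma_r(X)=\sum_{j=1}^n\operatorname{Re}\sqrt{\zeta_j^2+r^2}-\sum_{j=1}^n\operatorname{Re}\sqrt{\alpha_j^2+r^2}.$$

The square roots are taken with nonnegative real part. Note that $\sigma_0=\tau$.

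**Lemma 2.2.** *For almost stabilizing $X$ and $r\ge0$,*

$$\sigma_r(X)=\frac1\pi\int_0^\infty\ell_X\big(\sqrt{x^2+r^2}\big)\,dx. \tag{2.7}$$

*If $X$ and $X'$ are almost stabilizing and satisfy (2.1), then*

$$\big|(\tau-\sigma_r)(X')-(\tau-\sigma_r)(X)\big|\le mr. \tag{2.8}$$

*Proof.* The polynomial $\chi_X$ is real, so $|\chi_X(i\omega)|^2=\prod_j|\omega^2+\zeta_j^2|$, and likewise for $\chi_+$. Thus (2.7) follows from the elementary formula

$$\int_0^\infty\log|1+\mu^2/x^2|\,dx=\pi\operatorname{Re}\mu,\qquad\operatorname{Re}\mu\ge0 .$$

For (2.8), we may assume $r>0$. If $\operatorname{Re}\zeta>0$, then

$$\sqrt{\zeta^2+r^2}-\zeta=\frac1\pi\int_{-r}^r\frac{\sqrt{r^2-\omega^2}}{\zeta+i\omega}\,d\omega .$$

The real part of $(\zeta+i\omega)^{-1}$ is the derivative of $\arg(\zeta+i\omega)$ with respect to $\omega$. We take real parts, integrate by parts, and sum over $\zeta=\zeta_j+\eta$ with $\eta>0$. Letting $\eta$ tend to zero gives

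$$\sum_{j=1}^n\operatorname{Re}\Big(\sqrt{\zeta_j^2+r^2}-\zeta_j\Big)
=\lim_{\eta\downarrow0}\frac1\pi\int_{-r}^r\varphi_X(\eta+i\omega)\frac{\omega\,d\omega}{\sqrt{r^2-\omega^2}} .$$

The left side differs from $(\sigma_r-\tau)(X)$ by a term independent of $X$. Now (2.8) follows from (2.1) and $\int_{-r}^r|\omega|(r^2-\omega^2)^{-1/2}d\omega=2r$. □

The matrices $X_k$ and $Y_k$ need not lie above $X_+$. To deal with them we use the next lemma. Its first part is the usual improvement property of the feedback cost; cf. [5, Section 6.1].

**Lemma 2.3.** *In the iteration (1.4), $Z_1\ge Z_2\ge\dots\ge X_+$ and $\mathcal R(Z_k)\ge0$. If $U$ is symmetric, $U\ge X_0$ and $U\ge Y_1$, then every matrix $X$ on the segment from $X_{k-1}$ to $Y_k$ satisfies*

$$2Z_k-U\le X\le U. \tag{2.9}$$

*When $\mathcal R(X_0)\ge0$, one can take $U=X_0$.*

*Proof.* We have $\mathcal R(Z_{k+1})=H_kDH_k\ge0$, and $Z_{k+1}\ge X_+$ by (2.2). Use the notation of Lemma 2.1 with $X=X_k$ and $t=t_k$, and let primes refer to $X_{k+1}$. Substituting $F'=F+tDH$ and $E'=E-tH$, we find

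$$PF'+F'^TP+E'DE'=-t(2-t)HDH .$$

If $X_{k+1}$ is stabilizing, we subtract (2.2) for $X_{k+1}$ to get

$$(P-P')F'+F'^T(P-P')=-t(2-t)HDH\le0 .$$

Hence $Z_{k+1}-Z_{k+2}=P-P'\ge0$. It follows that

$$X_{k+1}=(1-\tfrac t2)X_k+\tfrac t2Y_{k+1},\qquad
Y_{k+2}\le2Z_{k+1}-X_{k+1}=\tfrac t2X_k+(1-\tfrac t2)Y_{k+1}.$$

By induction, all the $X_k$ and $Y_k$ are at most $U$. This is the upper bound in (2.9). The midpoint of the segment is $Z_k$, so the lower bound follows on applying the upper bound to $2Z_k-X$. If $\mathcal R(X_0)\ge0$, then $H_0\ge0$ by (1.3), and so $Y_1\le X_0$. □

We can now prove the lower bound.

**Theorem 2.4.** *Let $X_0$ be stabilizing, and put*

$$\beta_k=\inf_{r\ge0}\big(kmr+\sigma_r(X_0)\big),\qquad k\ge1 .$$

*For every choice of step lengths in $[0,2]$,*

$$\tau(Z_k)\ge\tau(X_0)-\beta_k. \tag{2.10}$$

*If $\mathcal R(X_0)\ge0$, then also*

$$\min\{\tau(X_k),\tau(Y_k)\}\ge\tau(X_0)-2\beta_k. \tag{2.11}$$

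*Moreover, with $\zeta_1,\dots,\zeta_n$ the eigenvalues of $DX_0-A$,*

$$\beta_k\le\sqrt{2km\nu},\qquad\nu=\sum_{j=1}^n\big(|\zeta_j|^2+2|\alpha_j|^2\big). \tag{2.12}$$

*Proof.* Apply (2.8) to the $k$ steps of the sequence $X_0,\dots,X_{k-1},Z_k$. We get

$$\tau(Z_k)-\sigma_r(Z_k)\ge\tau(X_0)-\sigma_r(X_0)-kmr .$$

The matrix $Z_k$ is stabilizing and $\mathcal R(Z_k)\ge0$. Thus $\sigma_r(Z_k)\ge0$ by Lemma 2.1 and (2.7), which proves (2.10). Inequality (2.11) follows from (2.10) and (2.9) with $U=X_0$.

For $r>0$ we have

$$\operatorname{Re}\sqrt{\zeta^2+r^2}\le r+\frac{|\zeta|^2}{2r},\qquad
\big|\sqrt{\alpha^2+r^2}-r\big|=\frac{|\alpha|^2}{|\sqrt{\alpha^2+r^2}+r|}\le\frac{|\alpha|^2}r .$$

Therefore $\sigma_r(X_0)\le\nu/(2r)$, and minimizing $kmr+\nu/(2r)$ gives (2.12). □

The first application is to equations covered by Theorem 1.2.

**Example 2.1.** Let $l=\lfloor n/2\rfloor$, and choose any distinct numbers $\omega_1,\dots,\omega_l\in(0,1]$. Define $d_j\in(0,1)$ by $d_j(1+d_j)=\omega_j^2$. Let $L$ have ones everywhere below the diagonal and zeros elsewhere, and let $e=(1,\dots,1)^T$. Put

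$$A=L+\operatorname{diag}\left(\begin{pmatrix}0&-d_1\\d_1&0\end{pmatrix},\dots,\begin{pmatrix}0&-d_l\\d_l&0\end{pmatrix}\right),\qquad D=ee^T,\qquad C=0,$$

with a final $1\times1$ zero block if $n$ is odd. All entries of these matrices are less than 2 in modulus.

The matrix $A$ is block triangular. Its eigenvalues are simple: they are $\pm i\omega_j$, together with 0 if $n$ is odd. Since $A+A^T=D-I$, we have

$$A-D=-A^T-I,\qquad\mathcal R(I)=I .$$

Thus $X_0=I$ is stabilizing, (1.2) holds, and $X_+=0$ by Theorem 1.1. Here $m=1$, $\tau(X_0)=\operatorname{tr}D=n$ and $\nu\le4n$. The initial error has norm 1, and Theorem 2.4 and (1.5) give

$$\min\big\{\|X_k-X_+\|,\ \|Y_k-X_+\|,\ \|Z_k-X_+\|\big\}\ge1-2\sqrt{8k/n}\ge1-6\sqrt{k/n}$$

for all step lengths in $[0,2]$. In particular, this applies to Algorithm 3.3 of [7] and to the exact line search of [3].

The same delay occurs for every controllable equation with $m\ll n$, singular or not, if the initial guess comes from a Lyapunov equation with a large shift. We use a variant of the stabilizing procedure of Bass; cf. [15].

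**Corollary 2.5.** *Let $(A,D)$ be controllable, and let $\kappa>0$ be at least twice the spectral radius of both $A$ and $A_+$. Let $X_0=Q^{-1}$, where*

$$(A+\kappa I)Q+Q(A+\kappa I)^T=D .$$

*Then $X_0$ is stabilizing and, for all step lengths in $[0,2]$,*

$$\tau(Z_k)\ge\big(1-4\sqrt{km/n}\big)\,\tau(X_0).$$

*Proof.* Controllability gives $Q>0$, and $DX_0-A=Q(A^T+2\kappa I)Q^{-1}$. Hence $\operatorname{Re}\zeta_j\ge3\kappa/2$ and $|\zeta_j|\le5\kappa/2$, while $|\alpha_j|\le\kappa/2$. It follows that $\tau(X_0)\ge n\kappa$ and $\nu\le27n\kappa^2/4$. Now use (2.10) and (2.12). □

**Remark 2.6.** The proof of (2.10) requires only that $X_0,\dots,X_{k-1}$ are stabilizing, that consecutive matrices satisfy (2.1), and that $Z_k$ is obtained from $X_{k-1}$ by an ordinary Newton step. Since (2.1) does not involve $C$, each of the first $k-1$ steps may be taken for a different matrix $C$ satisfying (1.2). Thus (2.10) also covers continuation and regularization in $C$.

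When $m=1$, we may allow any step for which the closed-loop matrices $F,F'$ have a common quadratic Lyapunov function. This means that, for some $Q>0$, both $x^TQFx$ and $x^TQF'x$ are negative for all real $x\ne0$. The argument is known [14]. Since $F'-F$ has rank at most one, the quotient $G=\chi_{X'}/\chi_X$ satisfies

$$\operatorname{Re}G(i\omega)=\frac{\det(\omega^2I+F'F)}{\det(\omega^2I+F^2)} .$$

If $F'Fx=-\omega^2x$ with $x\neq0$, then $y=Fx\ne0$ gives $y^TQF'y=-\omega^2x^TQFx\ge0$, which is impossible. As $G(\infty)=1$, we have $\operatorname{Re}G>0$ on the imaginary axis, and hence in the right half-plane. This yields (2.1).

## 3. Repeated double Newton steps

We now turn to the example (2.6) of [7], which is

$$D=e_1e_1^T,\qquad Ae_j=e_{j+1}\ \ (j<n),\qquad Ae_n=0,\qquad C=0, \tag{3.1}$$

where $e_1,\dots,e_n$ are the unit vectors. Here $X_+=0$, and $A_+$ is a single nilpotent Jordan block. For $n\ge2$ the hypothesis of Theorem 1.2 fails. We will see that the double step is nevertheless effective, provided that it is shortened slightly and repeated.

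For $X=(x_{ij})$, the matrix $A-DX$ is a companion matrix. Put

$$w_X(z)=z^n\chi_X(1/z)=1+x_{11}z+\dots+x_{1n}z^n .$$

Then $\tau(X)=x_{11}=w_X'(0)$. For $d\ge0$, let $\mathcal W_d$ be the set of real polynomials $w$ of degree exactly $d$ that satisfy $w(0)=1$ and have no zeros in the closed right half-plane. The matrix $X$ is stabilizing if and only if $w_X\in\mathcal W_n$.

**Lemma 3.1.** *For $w\in\mathcal W_d$ there is a unique real polynomial $v=\mathcal Tw$ of degree at most $d$ such that*

$$w(z)v(-z)+w(-z)v(z)=2. \tag{3.2}$$

*For $d\ge1$, the map $\mathcal T$ takes $\mathcal W_d$ into $\mathcal W_{d-1}$ and is continuous on $\mathcal W_d\cup\mathcal W_{d-1}$. For the equation (3.1) and stabilizing $X$,*

$$w_{X-tH}=(1-\tfrac t2)w_X+\tfrac t2\mathcal Tw_X. \tag{3.3}$$

*Proof.* Equation (3.2) forces $v(0)=1$. Let $l\ge0$ and $w\in\mathcal W_l\cup\mathcal W_{l+1}$. Consider the linear map

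$$u\mapsto w(z)u(-z)+w(-z)u(z)$$

from $\operatorname{span}\{z,\dots,z^l\}$ to $\operatorname{span}\{z^2,z^4,\dots,z^{2l}\}$. If $u$ is in its kernel, then $w$ divides $u$, because $w(z)$ and $w(-z)$ are coprime. Since $\deg u\le\deg w$ and $u(0)=0$, we get $u=0$. The map is therefore bijective.

It follows that (3.2) has exactly one solution of degree at most $l$, and that this solution depends continuously on $w\in\mathcal W_l\cup\mathcal W_{l+1}$. The choice $l=d$ gives existence and uniqueness. The choice $l=d-1$ gives the continuity statement, and shows that $\deg\mathcal Tw\le d-1$ for $w\in\mathcal W_d$.

Now let $Y=X-2H$ and $z=1/s$. In Lemma 2.1 with $t=2$ we have $S=1/w_X$ and $G=w_Y/w_X$. On the imaginary axis, (2.5) becomes (3.2) with $w=w_X$ and $v=w_Y$. Hence $w_Y=\mathcal Tw_X$, and (3.3) follows.

By (2.5), the quotient $\mathcal Tw_X/w_X$ has positive real part for $\operatorname{Re}z>0$. So it has no zeros there, and it vanishes at infinity to order at most one. Zeros on the imaginary axis are excluded by (3.2). Thus $\mathcal Tw_X\in\mathcal W_{n-1}$. Every element of $\mathcal W_d$ is of the form $w_X$ for the equation (3.1) of order $d$, and the proof is complete. □

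By (3.3), a step of length $t$ multiplies $x_{1n}$ by $1-t/2$. For (3.1), the step lengths in $[0,2)$ are therefore *all* the nonnegative ones that keep the iterates stabilizing. An exact double step ends the iteration, but the next lemma shows that the effect of several double steps can be approached.

**Lemma 3.2.** *For the equation (3.1), let $X_0$ be stabilizing, $w=w_{X_0}$, and $1\le k\le n+1$. Then*

$$\inf\tau(Z_k)\le\tfrac12\big(\mathcal T^{k-1}w+\mathcal T^kw\big)'(0), \tag{3.4}$$

*where the infimum is over $t_0,\dots,t_{k-2}\in[0,2)$. The right side is the limit of $\tau(Z_k)$ when first $t_0$, then $t_1$, and so on, tend to 2.*

*Proof.* For $k=1$ this is (3.3). Let $k\ge2$, fix $t_1,\dots,t_{k-2}\in[0,2)$, and let $t_0\to2$. Then $w_{X_1}\to\mathcal Tw$.

For $t\in[0,2)$, the map $v\mapsto(1-\frac t2)v+\frac t2\mathcal Tv$ takes each $\mathcal W_d$ into itself. This follows from Lemma 2.1 and (3.3) when $d\ge1$, and from $\mathcal T1=1$ when $d=0$. By the continuity of $\mathcal T$ on $\mathcal W_n\cup\mathcal W_{n-1}$, the polynomials $w_{X_2},\dots,w_{X_{k-1}},w_{Z_k}$ converge to those generated from $\mathcal Tw\in\mathcal W_{n-1}$ with the step lengths $t_1,\dots,t_{k-2},1$. Repeating this argument for $t_1,\dots,t_{k-2}$ proves the lemma. □

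It was observed in [7] that a matrix with first row $x_{1j}=\binom nj$ is stabilizing for (3.1). For this initial guess the two bounds (2.10) and (3.4) nearly meet.

**Theorem 3.3.** *For the equation (3.1), let $X_0$ have first row $x_{1j}=\binom nj$, and put*

$$\gamma_k=n-\sqrt{k(2n-k)},\qquad 0\le k\le n .$$

*Then, with the infimum taken over all step lengths in $[0,2)$,*

$$\gamma_k\le\inf\tau(Z_k)\le\gamma_{k-1},\qquad1\le k\le n. \tag{3.5}$$

*The upper bound also holds for $k=n+1$, and it is obtained from step lengths tending to 2 as in Lemma 3.2.*

*Proof.* Here $\zeta_j=1$, $\alpha_j=0$ and $\tau(X_0)=n$. For $1\le k\le n$,

$$\beta_k=\min_{r\ge0}\Big(n\sqrt{1+r^2}-(n-k)r\Big)=\sqrt{n^2-(n-k)^2},$$

so the lower bound is (2.10).

For the upper bound we compute the iterates of $(1+z)^n$ under $\mathcal T$. Define $c_0,\dots,c_{n+1}$ and $a_1,\dots,a_n$ by

$$c_0=n,\qquad c_jc_{j+1}=n^2-j^2\quad(0\le j\le n),\qquad a_j=\frac{2j-1}{c_j}>0 .$$

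Let

$$v_{-1}=v_0=1,\qquad v_j=a_jzv_{j-1}+v_{j-2}\quad(1\le j\le n). \tag{3.6}$$

By induction, $v_j/v_{j-1}$ is finite and has positive real part in the closed right half-plane. Hence $v_j\in\mathcal W_j$. By (3.6), the polynomial $v_j(z)v_{j-1}(-z)+v_j(-z)v_{j-1}(z)$ does not depend on $j$, so it equals 2. Therefore $\mathcal Tv_j=v_{j-1}$ for $0\le j\le n$.

The classical continued fraction for $\tan n\theta$ in terms of $\tan\theta$ [1, 4.3.95], with $\tan\theta=i/z$, reads

$$\frac{(z+1)^n-(z-1)^n}{(z+1)^n+(z-1)^n}
=\frac{n}{z\,+}\ \frac{n^2-1}{3z\,+}\ \frac{n^2-4}{5z\,+}\cdots\frac{n^2-(n-1)^2}{(2n-1)z}
=\frac1{a_1z\,+}\ \frac1{a_2z\,+}\cdots\frac1{a_nz}.$$

The numerators and denominators of the convergents of the last fraction satisfy the recurrence in (3.6), with initial values $1,0$ and $0,1$, respectively. Their sums are thus the $v_j$. Both the last convergent and the fraction on the left are in lowest terms. Hence $v_n$ is a constant multiple of $(1+z)^n$, and $v_n(0)=1$ gives $v_n=(1+z)^n=w_{X_0}$.

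We have $v_j'(0)-v_{j-2}'(0)=a_j=c_{j-1}-c_{j+1}$ and $c_0=c_1=n$. Consequently $v_j'(0)=n-c_{j+1}$. With $j=n-k+1$, the right side of (3.4) is

$$n-\tfrac12(c_j+c_{j+1})\le n-\sqrt{c_jc_{j+1}}=n-\sqrt{n^2-j^2}=\gamma_{k-1}. \tag{3.7}$$

This completes the proof. □

Thus, for this problem, any value of $\tau(Z_k)$ achieved by any step length rule can be matched, to within an arbitrarily small amount, by $k$ almost double steps and one ordinary step. By Remark 2.6, the same is true for any method whose consecutive closed-loop matrices have a common quadratic Lyapunov function and which finishes with an ordinary Newton step.

If $n\to\infty$ and $k/n\to\theta\in[0,1]$, with $1\le k\le n$, then (3.5) gives

$$\inf\frac{\tau(Z_k)}{\tau(X_0)}\longrightarrow1-\sqrt{\theta(2-\theta)} .$$

The best possible error curve is therefore a quarter of a circle. Table 1 lists the values given by the formulas for $n=8$.

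**Table 1.** Bounds for $\inf\tau(Z_k)$ in Theorem 3.3, with $n=8$ and $\tau(X_0)=8$

| $k$ | lower bound $\gamma_k$ | limit for almost double steps (left side of (3.7)) |
|---|---|---|
| 1 | 4.1270 | 6.4290 |
| 2 | 2.7085 | 4.0420 |
| 3 | 1.7550 | 2.6804 |
| 4 | 1.0718 | 1.7427 |
| 5 | 0.5838 | 1.0659 |
| 6 | 0.2540 | 0.5811 |
| 7 | 0.0627 | 0.2530 |
| 8 | 0 | 0.0625 |
| 9 | – | 0 |

The last two rows illustrate a threshold that does not depend on the initial guess.

**Theorem 3.4.** *Fix a stabilizing $X_0$, and take infima over all step lengths in (1.4).*

1. *For any equation satisfying (1.2), if $A_+$ has an elementary divisor of degree $p$ at a point of the imaginary axis, then $\inf\|Z_p-X_+\|>0$.*
2. *For the equation (3.1), where $p=n$, we have $\inf\|Z_{n+1}-X_+\|=0$.*

*Proof.* Let $i\omega_0$ be the point in statement 1. In the notation of Lemma 2.1, put

$$W_X(s)=S(s)^{-1}=I+B^T(X-X_+)(sI-A_+)^{-1}B. \tag{3.8}$$

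Since $VW_X=(sI-A_+)^{-1}B$, we have $W_{X'}=GW_X$. Also

$$(sI-A_+)^{-1}=(sI-F)^{-1}+V(s)W_X(s)B^TE(sI-F)^{-1}.$$

As $F$ is stable, $W_{X_0}$ must have a pole of order at least $p$ at $i\omega_0$.

By Lemma 2.3, the iterates are bounded independently of the step lengths. Hence there is a $K\ge1$, independent of them, with $\|W_{X_k}(i\omega_0+1)\|\le K$ for all $k$. By (2.5), $G+G^*\ge2K^{-2}I$ at $i\omega_0+1$ in every step. For a unit vector $u$, Harnack's inequality for the positive harmonic function $\operatorname{Re}u^*G(s)u$ then gives

$$\|G(i\omega_0+x)u\|\ge K^{-2}x,\qquad0<x\le1 .$$

For an ordinary step, (2.5) gives $\|Gu\|\ge\frac12$. Therefore, for small $x>0$,

$$\|W_{Z_p}(i\omega_0+x)\|\ge\tfrac12(K^{-2}x)^{p-1}\|W_{X_0}(i\omega_0+x)\|\ge c/x,$$

with $c>0$ independent of the step lengths. Fix such an $x$ with $c/x\ge2$. Then (3.8) gives a positive lower bound for $\|Z_p-X_+\|$.

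For statement 2, note that $\mathcal T^nw=\mathcal T^{n+1}w=1$ for $w\in\mathcal W_n$. Thus $\inf\tau(Z_{n+1})=0$ by Lemma 3.2. Since $0\le Z_{n+1}\le Z_1$, a minimizing sequence has a limit point $Z$. It satisfies $Z\ge0$, $e_1^TZe_1=0$ and $\mathcal R(Z)\ge0$. Hence $Ze_1=0$ and $\mathcal R(Z)=-ZA-A^TZ$. If $Ze_j=0$ with $j<n$, then $e_j^T\mathcal R(Z)e_j=0$, and so $0=\mathcal R(Z)e_j=-Ze_{j+1}$. It follows that $Z=0$. □

## 4. The worst case

We next show that the delay in reducing $\tau$ found in Section 2 has the largest possible order. The proof depends on the following inequality, which is established in the appendix.

**Lemma 4.1.** *If $X$ is stabilizing and $\ell_X\ge0$, then*

$$\int_{-\infty}^\infty\big(1-e^{-\ell_X(\omega)}\big)\,d\omega\ge\frac2n\Big(1-\frac1{4n^2}\Big)\tau(X).$$

**Theorem 4.2.** *Let $X$ be stabilizing with $\mathcal R(X)\ge0$, and let $H$ be its Newton correction. Then*

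$$0\le\tau(X-H)\le\Big(1-\frac1{\pi n+2}\Big)\tau(X). \tag{4.1}$$

*In particular, (4.1) holds in every step after the first of the ordinary Newton iteration, from any stabilizing initial guess.*

*Proof.* The first inequality holds because $X-H\ge X_+$. The solution of (1.3) is

$$H=\frac1{2\pi}\int_{-\infty}^\infty\big((i\omega I-F)^{-1}\big)^*\,\mathcal R(X)\,(i\omega I-F)^{-1}d\omega .$$

By (2.6), therefore,

$$\tau(X)-\tau(X-H)=\operatorname{tr}B^THB=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}\big(I-S(i\omega)^*S(i\omega)\big)\,d\omega. \tag{4.2}$$

The eigenvalues of $S^*S$ lie in $[0,1]$, so the integrand is at least $1-\det S^*S=1-e^{-\ell_X}$. By Lemmas 2.1 and 4.1, the decrease in (4.2) is at least

$$\frac1{\pi n}\Big(1-\frac1{4n^2}\Big)\tau(X)\ge\frac{\tau(X)}{\pi n+2}.$$

The last assertion follows from Lemma 2.3. □

The next example shows that $\pi$ cannot be replaced by a smaller constant in (4.1). It also gives a stronger worst-case lower bound than the binomial initial guess.

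**Example 4.1.** Consider (3.1) with $n\ge2$, and let $0<\delta\le1$. With $T_{n-1}$ the Chebyshev polynomial of the first kind, define $g\in\mathbb R^n$ by

$$\sum_{j=1}^ng_jz^j=\delta\,i^{\,n-1}z\,T_{n-1}(-iz).$$

Since $g_n\ne0$, the pair $(g^T,A)$ is observable. Hence the equation $\mathcal R(X)=gg^T$ has a stabilizing solution [12], which we take as $X_0$. From (2.6) and $V=(sI-A)^{-1}e_1S$ we obtain

$$\ell_{X_0}(\omega)=\log\big(1+\delta^2\omega^{-2}T_{n-1}(1/\omega)^2\big).$$

For $\omega\ge1$ this is at most $\delta^2/\omega^2$. For $0<\omega\le1$ we use $T_{n-1}(1/\omega)\ge\frac12e^{(n-1)\operatorname{arccosh}(1/\omega)}$. Since $\int_0^1\operatorname{arccosh}(1/\omega)\,d\omega=\pi/2$ and $\int_0^1\log(1/(2\omega))\,d\omega>0$, formula (2.7) gives

$$\tau(X_0)\ge n-1+\frac2\pi\log\delta,\qquad\sigma_1(X_0)\le\frac{\delta^2}2 .$$

Also, (4.2) with $m=1$ gives $\tau(X_0)-\tau(Z_1)\le(1+\delta^2)/\pi$.

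If $\delta=1/n$, the ordinary Newton step removes at most the fraction

$$\frac{1+n^{-2}}{\pi(n-1)-2\log n}=\frac{1+o(1)}{\pi n}$$

of $\tau(X_0)$. So the constant $\pi$ in (4.1) is best possible.

If $\delta=1$, we take $r=1$ in Theorem 2.4 and find that, for all step lengths in $[0,2]$,

$$\frac{\tau(Z_k)}{\tau(X_0)}\ge1-\frac{k+\frac12}{n-1}. \tag{4.3}$$

**Corollary 4.3.** *For $n\ge2$, let $k_n$ be the least integer $k\geq1$ with the following property: for every equation of order $n$ satisfying (1.2), and every stabilizing $X_0$ with $\mathcal R(X_0)\ge0$, some choice of step lengths in $[0,2]$ gives $\tau(Z_k)\le\frac12\tau(X_0)$. Then*

$$\frac n2-1\le k_n\le\lceil(\pi n+2)\log2\rceil ,$$

*and the ordinary Newton method already achieves the upper bound.*

*Proof.* Use (4.3) and Theorem 4.2. □

## Appendix

This appendix contains the proof of Lemma 4.1. The idea is that the logarithm of $\chi_X/\chi_+$ takes its values in a half-strip whose width is determined by $n$.

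*Proof of Lemma 4.1.* By (2.7), $\tau(X)\ge0$, and we may assume that $\tau(X)>0$. For $\operatorname{Re}s>0$, let

$$u(s)=\frac1n\sum_{j=1}^n\big(\log(s+\zeta_j)-\log(s+\alpha_j)\big),$$

with principal logarithms. This function is real for real $s$, and $su(s)\to\tau(X)/n$ as $s\to+\infty$.

The quotient $\chi_+/\chi_X$ is nonconstant, analytic and bounded in the closed right half-plane. Its modulus is at most 1 on the imaginary axis, so $\operatorname{Re}u>0$ by the maximum principle. Pairing conjugate zeros shows that both $\varphi_X(s)$ and $\varphi_{X_+}(s)$ lie in $[0,n\pi/2)$ when $\operatorname{Im}s\ge0$. By symmetry, $u$ therefore maps the right half-plane into

$$\Sigma=\{v:\ \operatorname{Re}v>0,\ |\operatorname{Im}v|<\pi/2\}.$$

The function $\sinh$ maps $\Sigma$ conformally onto the right half-plane. It takes the vertical side of $\Sigma$ onto $[-i,i]$, and the points $x\pm i\pi/2$ to $\pm i\cosh x$. Define

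$$\psi(y)=\begin{cases}0,&|y|\le1,\\1-e^{-2n\operatorname{arccosh}|y|},&|y|>1,\end{cases}
\qquad h(q)=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}q}{|q-iy|^2}\,\psi(y)\,dy .$$

Then $h(\sinh v)$ is bounded and harmonic in $\Sigma$, and it agrees on the boundary with the bounded superharmonic function $1-e^{-2n\operatorname{Re}v}$. Hence it is at most this function throughout $\Sigma$. Taking $v=u(s)$ gives

$$h(\sinh u(s))\le1-\left|\frac{\chi_+(s)}{\chi_X(s)}\right|^2,\qquad\operatorname{Re}s>0 .$$

The left side is bounded and harmonic in $s$. The right side is continuous up to the imaginary axis, where it equals $1-e^{-\ell_X}$. The Poisson formula therefore yields, for real $s>0$,

$$\pi s\,h(\sinh u(s))\le\int_{-\infty}^\infty\frac{s^2}{s^2+\omega^2}\big(1-e^{-\ell_X(\omega)}\big)d\omega
\le\int_{-\infty}^\infty\big(1-e^{-\ell_X(\omega)}\big)d\omega. \tag{A.1}$$

Let $s\to+\infty$. Then $q=\sinh u(s)$ tends to 0 through positive values, and $sq\to\tau(X)/n$. Moreover,

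$$\frac{\pi h(q)}q\longrightarrow\int_{-\infty}^\infty\frac{\psi(y)}{y^2}\,dy
=2-2\int_0^\infty e^{-2nx}\frac{\sinh x}{\cosh^2x}\,dx\ge2\Big(1-\frac1{4n^2}\Big),$$

because $\sinh x/\cosh^2x\le x$. Passing to the limit in (A.1) proves the lemma. □
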